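\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{asmpG}{Assumption~G}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}

\title{The critical amount of smoothing for generalized Bayes inference on a linear personalized minimum clinically important difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The personalized minimum clinically important difference, or MCID, minimizes a discontinuous loss, which is usually smoothed to make computation feasible. We determine how much smoothing is needed, including the constant. For probit smoothing, $n$ patients and a growing number $d$ of Gaussian covariates, there is an explicit critical bandwidth $\delta_c$, proportional to $(d/n)^{1/3}$. At any fixed multiple of $\delta_c$ greater than one, the non-convex empirical risk has a single stationary point, and random-walk Metropolis for the generalized posterior has relaxation time $O(d\log n)$. At any fixed multiple less than one, the empirical risk has distinct deep wells and, for a fixed learning rate, local samplers have relaxation time at least $\exp(cn^{1/3}d^{2/3})$. The second half rests on a result about Gaussian landscapes: stable local minima coexist with high probability throughout the phase in which their expected number is known to be large.
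\end{abstract}

\section{Introduction}

The {\em minimum clinically important difference} (MCID) is the value that a diagnostic measure must exceed for a patient to be likely to report a benefit. Hedayat et al.~(2015) defined it as the minimizer of a misclassification risk and allowed it to depend on the patient's covariates. When that dependence is linear, the empirical risk minimizer is a version of Manski's (1985) maximum score estimator. Its objective is a step function, so in practice the loss is smoothed at some bandwidth $\delta$ (Horowitz 1992; Zhou et al.~2020). A small bandwidth reduces bias, but it makes the objective rougher.

Wu and Martin (2022) asked which kinds of smoothing lead to a generalized posterior that can be sampled efficiently. They proposed a convex loss, derived from binary quantile regression, and proved its Fisher consistency under a symmetry condition. Direct smoothing of the MCID loss needs no symmetry, but it is not convex, and for it their question was left open. Feng et al.~(2022) give an optimization guarantee under an assumption of restricted strong convexity. The sampling guarantees of Belloni and Chernozhukov (2009) and Tang and Yang (2024) apply when the posterior is close to Gaussian. These results do not locate the point at which computation breaks down.

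This paper locates that point. Following some background in Section~\ref{S:back}, Theorem~\ref{thm:main} in Section~\ref{S:main} gives an explicit $\delta_c$ such that local sampling is fast above it and exponentially slow below it. The order of $\delta_c$ is that of the cube-root estimation rate (Mukherjee et al.~2021). Its constant has a simple reading: the squared bandwidth must exceed half the total sandwich variance of the estimator.

Near the true MCID, the empirical risk behaves like a quadratic plus a Gaussian field, a model studied by Fyodorov (2004), Fyodorov and Sommers (2007), Xu and Zeng (2022) and Auffinger and Zeng (2023). The threshold at which the {\em expected} number of stationary points of that model becomes exponential is known. Similar expectations have been studied for empirical risks (Asgari et al.~2025; Maillard et al.~2026). However, a large expectation does not imply that even two local minima exist. For spherical spin glasses, Huang and Sellke (2023) find many approximate stationary points beyond the analogous threshold, but these need not be separated by barriers. Slow mixing is known for certain spin glasses at low temperature (Gheissari and Jagannath 2019; Sellke 2025). Our landscape is of the type called full replica symmetry breaking. For that type, the counts of typical local minima that we know of use the non-rigorous replica method (Kent-Dobias and Kurchan 2023). Our main technical contribution is a proof that deep wells are present with high probability all the way up to the threshold. Section~\ref{S:conc} has some concluding remarks, and the proofs are in the Appendix.

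\section{Background}
\label{S:back}

\subsection{Problem formulation}

The data are $n$ iid copies of $(X,Y,Z)$, where $X\in\RR$ is the diagnostic measure, $Y\in\{-1,+1\}$ is the patient-reported outcome and $Z\in\RR^q$ is the patient's profile. The linear personalized MCID is $\beta^{\star\top}z$, where $\beta^\star$ minimizes
\[ R(\beta)=\E\bigl[w(Y)\,1\{Y(X-\beta^\top Z)\le0\}\bigr] \]
for given positive weights $w(\pm1)$. Hedayat et al.~take $w\equiv1$, and Zhou et al.~take $w(y)=1/\prob(Y=y)$. Put $U=X-\beta^{\star\top}Z$.

\begin{asmpG}
The profile is $Z=(Z_1,Z_2)\in\RR^p\times\RR^d$, with $q=p+d$, and $|\beta^\star|\le M$. The vector $Z_2\sim\nm(0,I_d)$ is independent of $(Z_1,U,Y)$, whose law does not change with $n$. The vector $Z_1$ is bounded and $\E Z_1Z_1^\top$ is nonsingular. Given $Z_1=z$, the pair $(U,Y)$ has a density $\psi_y(u\mid z)$ that is uniformly bounded, together with its first two $u$-derivatives. Finally,
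\[ g(u\mid z)=w(+1)\psi_{+1}(u\mid z)-w(-1)\psi_{-1}(u\mid z) \]
has the sign of $u$, and $g'(0\mid z)>0$.
\end{asmpG}

The last condition says that the true MCID is linear. No symmetry or parametric link is assumed. The covariates in $Z_1$, such as an intercept, sex or treatment arm, may be discrete and may affect the whole shape of the response curve. Those in $Z_2$ only shift it.

\subsection{Smoothing and sampling}

With $\Phi$ the standard normal distribution function, the smoothed empirical risk is
\[ R_n^\delta(\beta)=\frac1n\sum_{i=1}^n w(Y_i)\,\Phi\{-Y_i(X_i-\beta^\top Z_i)/\delta\}. \]
For a learning rate $\omega>0$, the generalized posterior $\Pi_n$ has density
\[ \pi_n(\beta)\propto\exp\bigl[-n\omega\{R_n^\delta(\beta)+J(\beta)\}-|\beta|^2/2\bigr]. \]
The penalty $J$ is a soft version of the constraint $|\beta|\le M+1$, included because a bounded loss is flat at infinity. Specifically, $J(\beta)=j(|\beta|)$ with $j$ smooth, $j=0$ on $[0,M+1]$, $0\le j''\le1$, and $j''=1$ on $[M+2,\infty)$.

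The spectral gap of a $\Pi_n$-reversible Markov kernel $P$ is
\[ \Gap(P)=\inf_\phi\frac{\frac12\iint\{\phi(\beta)-\phi(\beta')\}^2\,\Pi_n(d\beta)P(\beta,d\beta')}{\Var_{\Pi_n}(\phi)}, \]
and its reciprocal is the relaxation time. Write $P_\tau$ for the random-walk Metropolis kernel with $\nm(0,\tau^2I_q)$ increments.

\section{The critical bandwidth}
\label{S:main}

\subsection{Main result}

Define $\bar g=\E\,g'(0\mid Z_1)$, $\bar\psi=\E\sum_yw(y)^2\psi_y(0\mid Z_1)$, and
\begin{equation}
\label{eq:dc}
\delta_c=\Bigl(\frac{\bar\psi}{4\sqrt\pi\,\bar g^2}\cdot\frac dn\Bigr)^{1/3}.
\end{equation}
The sum defining $\bar\psi$ is positive, since otherwise both densities would be minimized at zero and $g'(0\mid z)$ would vanish.

\begin{thm}
\label{thm:main}
Under Assumption~G, let $d\to\infty$ with $d\le n^{1/20}$. Let $\delta=\kappa\delta_c$ for a fixed $\kappa>0$, and let $\omega\ge\delta\log n$. There are constants $c,C,r>0$, not depending on $n$, $d$ or $\omega$, such that the following hold with probability tending to one.
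\begin{enumerate}
\item[(a)] If $\kappa>1$, then $R_n^\delta+J$ has exactly one stationary point in $\RR^q$. Moreover,
\[ \Var_{\Pi_n}(\phi)\le\frac{C}{n\omega}\int|\nabla\phi|^2\,d\Pi_n\quad\text{for all smooth $\phi$}, \]
and $\Gap(P_\tau)\ge c\,n\omega\tau^2$ whenever $\tau^2\le(n\omega q\log n)^{-1}$.
\item[(b)] If $\kappa<1$, then there are $\beta_1,\beta_2$ within $C\delta$ of $\beta^\star$, with $|\beta_1-\beta_2|\ge5r\delta$, such that
\[ R_n^\delta(\beta)-R_n^\delta(\beta_i)\ge c\delta^2\quad\text{whenever } r\delta\le|\beta-\beta_i|\le2r\delta,\quad i=1,2. \]
Every $\Pi_n$-reversible kernel satisfies
\[ \Gap(P)\le2e^{-cn\omega\delta^2}+2\sup_\beta P(\beta,\{\beta':|\beta'-\beta|>r\delta\}). \]
In particular, $\Gap(P_\tau)\le\exp(-c\,\omega n^{1/3}d^{2/3})$ for all the $\tau$ in part (a).
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{A:thm}.
\end{proof}

Above $\delta_c$, the largest allowed $\tau$ gives relaxation time $O(q\log n)$, within a logarithm of the best order for a Gaussian target. Just below $\delta_c$, the same sampler faces barriers as high as a constant multiple of $n^{1/3}d^{2/3}$ misclassified patients.

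As an illustration, take Example~3 of Wu and Martin (2022) with $d$ covariates, so that $Z_1=1$, $U\sim\nm(0,1)$ and $\prob(Y=1\mid U)=\Phi(U)$. Then
\[ \delta_c=\Bigl(\frac{\pi d}{4\sqrt2\,n}\Bigr)^{1/3}\approx0.822\,(d/n)^{1/3}. \]
More generally, the usual sandwich covariance formula for the smoothed estimator has trace approximately $\bar\psi d/(2\sqrt\pi\,\bar g^2n\delta)=2\delta_c^3/\delta$. So $\delta>\delta_c$ says that $\delta^2$ exceeds half of this trace.

\subsection{A Gaussian limit}

Write $\beta=\beta^\star+\delta\vt$ with $\vt=(b,x)\in\RR^p\times\RR^d$, and set
\[ f_n(\vt)=c_n^{-1}\{R_n^\delta(\beta)+J(\beta)+|\beta|^2/(2n\omega)\},\qquad c_n^2=\frac{\bar\psi\,\delta d}{4\sqrt\pi\,n}. \]
Then $a:=\bar g\delta^2/c_n=\kappa^{3/2}$. We compare $f_n$ with
\[ f(\vt)=\tfrac12\vt^\top A\vt+W(\vt,0),\qquad A=\mathrm{diag}(A_1,aI_d), \]
where $A_1=(a/\bar g)\,\E\{g'(0\mid Z_1)Z_1Z_1^\top\}\succ0$. Here $W(\vt,h)$, $h\ge0$, is a centered Gaussian field, defined up to an additive constant. The covariances of its increments and derivatives are computed from the kernel
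\begin{equation}
\label{eq:kernel}
-\frac{2\sqrt\pi}{d}\,\widetilde\E\Bigl|Z_1^\top(b-b')+(2+|x-x'|^2+h+h')^{1/2}N\Bigr|.
\end{equation}
In this formula $N\sim\nm(0,1)$ is independent of $Z_1$, and $\widetilde\E$ weights the law of $Z_1$ by $\sum_yw(y)^2\psi_y(0\mid Z_1)/\bar\psi$. The auxiliary variable $h$ represents additional smoothing.

Say that a function $F$ has a {\em well of depth $\eta$} at $\vt$ if $F(\vt+v)-F(\vt)\ge\eta$ whenever $r\le|v|\le2r$. The presence of two wells is measured by
\[ D_{\varrho,r}(F)=\max_{\substack{|\vt_1|,|\vt_2|\le\varrho\\|\vt_1-\vt_2|\ge5r}}\ \min_{i=1,2}\ \min_{r\le|v|\le2r}\{F(\vt_i+v)-F(\vt_i)\}. \]

\begin{prop}
\label{prop:gauss}
Let $d\to\infty$.
\begin{enumerate}
\item[(a)] If $a>1$, then for every $\varrho$ there is $\eta>0$ such that, with probability tending to one, $\max\{|\nabla f|,\lambda_{\min}(\nabla^2f)\}\ge\eta$ throughout $|\vt|\le\varrho$.
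\item[(b)] If $0<a<1$, then there are $\varrho,r,\eta>0$ such that $\prob\{D_{\varrho,r}(f)\ge\eta\}\to1$.
\end{enumerate}
\end{prop}

\begin{proof}
See Appendices~\ref{A:a} and~\ref{A:b}.
\end{proof}

Part (a) is a version of what Huang and Sellke (2023) call strong trivialization, and it follows from a first moment bound. Part (b) is harder, because the variation of $W$ at large scales correlates the wells with one another. We first minimize $f$ after adding just enough smoothing to make it critical. We then remove nearly all of that smoothing along a path with orthogonal increments, as in the algorithms of Subag (2021) and Montanari (2019). Such a path reaches only marginally stable points. The last bit of smoothing is therefore removed in one jump, to a rare point that is strictly stable. A second moment calculation, in the spirit of Subag (2017), shows that such points exist when the jump is short.

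\begin{prop}
\label{prop:transfer}
Under the conditions of Theorem~\ref{thm:main}, fix $\varrho$ and $r$, and let $T(F)$ be plus or minus one of
\[ \min_{|\vt|\le\varrho}\max\{|\nabla F|,\lambda_{\min}(\nabla^2F)\},\quad\min_{\varrho\le|\vt|\le\log n}|\nabla F|,\quad\max_{|\vt|\le\varrho}\|\nabla^3F\|,\quad D_{\varrho,r}(F). \]
Then $\prob\{T(f_n)\le z\}\le\prob\{T(f)\le z+\eps\}+o(1)$ for all $z\in\RR$ and $\eps>0$. This remains true if the prior term in $f_n$ is dropped.
\end{prop}

\begin{proof}
See Appendix~\ref{A:transfer}.
\end{proof}

\section{Conclusion}
\label{S:conc}

We have shown that probit smoothing of the MCID loss makes local sampling efficient above the bandwidth \eqref{eq:dc} and exponentially slow below it. The bandwidth that balances the usual bias and variance terms has the larger order $(d/n)^{1/5}$. There is thus a wide range in which one can undersmooth for inference and stay above $\delta_c$.

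Several questions remain. First, the theorem covers fixed learning rates and those down to $\delta\log n$. Matching the posterior variance to the sandwich variance, which is the aim of calibration methods such as that of Syring and Martin (2019), requires $\omega$ of order $\delta$. In that regime the threshold should depend on $\omega/\delta$, and we have not determined it.

Second, part (b) concerns local samplers from their worst starting point. It does not exclude every polynomial-time algorithm.

Finally, the exponent $1/20$ comes from a crude comparison bound, and the proof uses both the Gaussian law of $Z_2$ and the probit form of the smoothing. For another smoothing kernel $K$, we conjecture that $1/(4\sqrt\pi)$ in \eqref{eq:dc} is replaced by $\int K'^2$.

\appendix
\section{Appendix}

\subsection{Preliminaries on the Gaussian field}

The formula $|y|=\pi^{-1}\int(1-\cos\lambda y)\lambda^{-2}\,d\lambda$ expresses \eqref{eq:kernel}, up to a constant, as a mixture of the positive definite kernels $\cos\{\lambda Z_1^\top(b-b')\}e^{-\lambda^2(|x-x'|^2+h+h')/2}$. Hence $W$ exists, is smooth, and has stationary increments in $\vt$. Its directional derivatives have variance $O(1/d)$. Apply Dudley's bound and Gaussian concentration on dyadic balls. For fixed $h$, this gives, with probability tending to one,
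\begin{equation}
\label{eq:reg}
\|\nabla^jW(\vt,h)\|\le C\{\log(e+|\vt|)\}^{1/2}\quad\text{for all $\vt$ and $1\le j\le4$},
\end{equation}
where $\|\cdot\|$ is the operator norm of a multilinear form.

When $b=0$ we write $W(x,h)$. For $b=b'$, the kernel is $-4(1+\zeta)^{1/2}/d$ with $\zeta=(|x-x'|^2+h+h')/2$. Its first two $\zeta$-derivatives are $-s(\zeta)/d$ and $\nu(\zeta)/d$, where
\[ s(\zeta)=2(1+\zeta)^{-1/2},\qquad\nu(\zeta)=\sigma(\zeta)^2,\qquad\sigma(\zeta)=(1+\zeta)^{-3/4}. \]
Put $t=2\partial_hW$ and $\Sigma=\widetilde\E Z_1Z_1^\top\succ0$. The kernel is even in $b-b'$, and at $b=b'$ its Hessian in $b$ is $\Sigma$ times its $2\partial_h$ derivative. Differentiation therefore gives, at any $(\vt,h)$ and with $\sigma=\sigma(h)$,
\begin{equation}
\label{eq:hess}
\nabla^2W=\begin{pmatrix}t\Sigma+\Xi&\sigma\Gamma^\top\\\sigma\Gamma&\sigma\mathcal G+tI_d\end{pmatrix}.
\end{equation}
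Here $t\sim\nm(0,\sigma^2/d)$, the rows of $\Gamma$ are iid $\nm(0,\Sigma/d)$, the entries of $\Xi$ are centered Gaussian with variance $O(1/d)$, and $\mathcal G$ is a GOE matrix with off-diagonal variance $1/d$. These four objects are independent.

For $u\ge2$, let $G(u)=\{u-(u^2-4)^{1/2}\}/2\le1$.

\begin{lem}
\label{lem:border}
Let $Q$ and $S$ be fixed symmetric matrices. Let $\mathcal G$ be as above but of size $d-O(1)$, and let $\Gamma$ be independent of it with iid $\nm(0,S/d)$ rows. If $0<c<u-2$ and $Q-cI-G(u-c)S\succ0$, then, except with probability exponentially small in $d$,
\[ \begin{pmatrix}Q&\Gamma^\top\\\Gamma&\mathcal G+uI\end{pmatrix}\succ cI. \]
\end{lem}

\begin{proof}
By Wigner's law, convergence of the spectral edge and Gaussian concentration, $\mathcal G+(u-c)I$ is uniformly positive definite, and $\Gamma^\top\{\mathcal G+(u-c)I\}^{-1}\Gamma$ is within any fixed tolerance of $G(u-c)S$. The exceptional probability is exponentially small. Now take the Schur complement.
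\end{proof}

\begin{lem}
\label{lem:det}
Suppose $a\ge\sigma=\sigma(h)$. Put $H=A+\nabla^2W(0,h)$, $t=t(0,h)$ and $\det_\eps H=\det(H^2+\eps^2I)^{1/2}$. Let $E$ be an event with $\prob(E\mid t)\le e^{-cd}$ whenever $|t-\sigma^2/a|\le c$. Then there is $c_1>0$ such that, for each sufficiently small $\eps>0$ and all large $d$,
\[ \E(1_E\,{\det}_\eps H)\le a^de^{-c_1d}. \]
\end{lem}

\begin{proof}
This is the calculation of Fyodorov (2004). By scaling, take $\sigma=1$. Let $H_2$ be the lower right block of $H$. Interlacing gives $\det_\eps H\le C_\eps(1+\|H\|)^{3p}\det_\eps H_2$.

Let $\Lambda(u)$ be the integral of $\log|u+\lambda|$ against the semicircle law. Replacing the logarithm by $\frac12\log\{(u+\lambda)^2+\eps^2\}$ increases this integral by at most $\eps$. The new integrand is Lipschitz in $\lambda$, uniformly in $u$. So, given $t$, the variable $\log\det_\eps H_2$ has mean at most $d\{\Lambda(a+t)+\eps+o(1)\}$ and sub-Gaussian fluctuations of order $1/\eps$. By H\"older's inequality,
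\[ \E(1_E\,{\det}_\eps H\mid t)\le(1+|t|)^{3p}e^{d\{\Lambda(a+t)+2\eps\}}\prob(E\mid t)^{1/2}. \]
The even function $\Lambda$ has derivative $u/2$ on $[0,2]$ and $G(u)$ beyond. Thus $\Lambda''\le1/2$ and $\Lambda'(a+1/a)=1/a$. Also $\Lambda(a+1/a)=\log a+1/(2a^2)$. Therefore $\Lambda(a+t)-t^2/2\le\log a-(t-1/a)^2/4$, and integrating over $t$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}(a)}
\label{A:a}

At $t=1/a$ we have $a+t>2$ and $A_1+t\Sigma-G(a+t)\Sigma=A_1\succ0$. By \eqref{eq:hess}, Lemma~\ref{lem:border} and Weyl's inequality, the event $E=\{\lambda_{\min}(H)\le2c_0\}$ satisfies the hypothesis of Lemma~\ref{lem:det} for some $c_0>0$. Consider
\[ \mathcal I=\int_{\RR^q}1\{|\nabla f|\le\eps^4(1+2\eps),\ \lambda_{\min}(\nabla^2f)\le2c_0\}\,{\det}_\eps(\nabla^2f)\,d\vt. \]
The law of $(\nabla W,\nabla^2W)$ does not depend on $\vt$. Integrating first over $\vt$ gives
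\[ \E\,\mathcal I\le C\,\mathcal V(1+2\eps)^qe^{-c_1d}, \]
where $\mathcal V$ is the volume of a ball of radius $\eps^4$.

Suppose that \eqref{eq:reg} holds and that some $\vt_0$ with $|\vt_0|\le\varrho$ has $|\nabla f(\vt_0)|\le\eps^5$ and a Hessian $H_0$ with $\lambda_{\min}(H_0)\le c_0$. The ellipsoid $|(H_0^2+\eps^2I)^{1/2}(\vt-\vt_0)|\le\eps^4$ has volume $\mathcal V/\det_\eps H_0$ and radius at most $\eps^3$. On it, $|\nabla f|\le\eps^5+\eps^4+C\eps^6$, and each Hessian eigenvalue moves by at most $C\eps^3$. For small $\eps$ it follows that $\mathcal I\ge e^{-\eps q}\mathcal V$. By Markov's inequality, this has probability at most $Ce^{3\eps q-c_1d}$, which tends to zero for small $\eps$. Take $\eta=\min(\eps^5,c_0)$. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}(b)}
\label{A:b}

Define $h_0>0$ by $\sigma(h_0)=a$. We will choose, in order, a small $h\in(0,h_0)$, then $r$ and $\eta$, and then a small $\eps\le h^2$ such that $k=(h_0-h)/\eps$ is an integer. All of these stay fixed as $d\to\infty$. Put
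\[ F(\vt)=\tfrac12\vt^\top A\vt+W(\vt,0)-\vt^\top\nabla W(0,h_0),\qquad t_0=t(0,h_0),\qquad D=D_{\sqrt{h_0},r}(F). \]
Every increment in the definition of $D$ has variance $O(1/d)$. So, under any conditioning on linear functionals of $W$, Gaussian concentration gives
\begin{equation}
\label{eq:conc}
\prob(|D-\E D|>z)\le2e^{-cdz^2}.
\end{equation}

\paragraph{Step 1: Recentering.}
We claim that it suffices to prove
\begin{equation}
\label{eq:goal}
\E(D\mid t_0=a)\ge\eta-o(1).
\end{equation}
Changing $t_0$ by $z$ shifts the conditional law of $F$ by a function that is $O(z)$ on bounded sets. Hence \eqref{eq:conc} and \eqref{eq:goal} show that $E=\{D<\eta/2\}$ satisfies the hypothesis of Lemma~\ref{lem:det} at level $h_0$.

Count the stationary points $m$ of $\frac12\vt^\top A\vt+W(\vt,h_0)$ for which $D_{\sqrt{h_0},r}\{f(m+\cdot)\}<\eta/2$. At such a point $Am=-\nabla W(m,h_0)$, so $f(m+\cdot)$ is, up to a constant, the function $F$ built from the translated field. Apply the weighted Kac--Rice formula (Aza\"is and Wschebor 2009, Theorem~6.4). The integral over $m$ averages out the conditioning on the gradient, so the expected count is
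\[ (\det A)^{-1}\,\E\bigl[1_E\,|\det\{A+\nabla^2W(0,h_0)\}|\bigr]\to0. \]
By \eqref{eq:reg}, a stationary point of bounded norm exists with probability tending to one. This proves the proposition with depth $\eta/2$.

\paragraph{Step 2: The path.}
Let $e_1,\dots,e_d$ be the standard basis, and let $\mathcal P_j$ project onto the span of $e_{j+1},\dots,e_d$. For $0\le j\le k$, put
\[ h_j=h_0-j\eps,\quad m_j=\sqrt\eps\,(e_1+\dots+e_j),\quad g_j=\nabla_xW(m_j,h_j),\quad\zeta_j=\tfrac12(|x-m_j|^2+h_j+h'). \]
For $j\ge1$, let $\xi_j=\mathcal P_j(g_j-g_{j-1})$. Differentiating the kernel gives
\begin{equation}
\label{eq:cov1}
d\Cov\{W(x,h'),t_0\}=-s(\zeta_0),\qquad d\Cov\{W(x,h'),\xi_j\}=\{s(\zeta_j)-s(\zeta_{j-1})\}\mathcal P_jx.
\end{equation}
Since $\zeta_{j-1}-\zeta_j=\sqrt\eps\,x_j$, the last expression vanishes to second order at $(m_i,h_i)$ for $i<j$. Thus $\xi_j$ is independent of $(t_0,g_0,\dots,g_{j-1})$. Its covariance is $s_j\mathcal P_j/d$, where $s_j=s(h_j)-s(h_{j-1})=\eps\nu(h_j)+O(\eps^2)$.

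Let $\prob_1$ be the law of $W$ given $t_0=a$ and $\xi_j=-\sqrt{s_j}\,e_{j+1}$ for $1\le j<k$. Once $\xi_1,\dots,\xi_{j-1}$ are fixed along $e_2,\dots,e_j$, both the law of $W$ and the functional $D$ are invariant under rotations of the range of $\mathcal P_j$. The conditional mean of $D$ given $\xi_j$ then depends only on $|\xi_j|$. It is Lipschitz in $|\xi_j|$, uniformly in $d$, and $|\xi_j|\to\sqrt{s_j}$ in $L^1$. By induction,
\begin{equation}
\label{eq:path}
\E(D\mid t_0=a)=\E_1D+o(1).
\end{equation}

\paragraph{Step 3: Planting a well.}
For a unit vector $y$ in the range of $\mathcal P_k$, put $x_y=m_k+\sqrt h\,y$, so that $|x_y|^2=h_0$, and define
\[ V_y=\sqrt h\,\mathcal P_k\{\nabla_xW(x_y,0)-g_k\}-h\,t(x_y,0)\,y. \]
Another differentiation gives
\begin{equation}
\label{eq:cov2}
d\Cov\{W(x,h'),V_y\}=\sqrt h\,\{s(\zeta_k-\sqrt h\,y^\top x)-s(\zeta_k)\}\mathcal P_kx.
\end{equation}
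Hence the $V_y$ are independent of $(t_0,g_0,\dots,g_k)$ and, with $\rho=y^\top y'$,
\begin{equation}
\label{eq:cov3}
d\Cov(V_y,V_{y'})=h\{s(h-h\rho)-s(h)\}\mathcal P_k+h^2\nu(h-h\rho)\,y'y^\top.
\end{equation}

A subscript $*$ will denote a value at $h$. Define
\[ \bar\nu=\frac{s(0)-s(h)}h,\qquad\ell=\frac{2\sigma_*}{\bar\nu+\nu_*},\qquad u=\ell(1+\bar\nu). \]
Then $u-2=2(1-\sigma_*)(\sigma_*-\bar\nu)/(\bar\nu+\nu_*)$. With $z=(1+h)^{-1/2}$, we have $\sigma_*-\bar\nu=z^{3/2}(1-\sqrt z)^2/(1+z)$. Therefore
\begin{equation}
\label{eq:u}
2<u=2+O(h^3).
\end{equation}
Let $\mathsf Q_y$ be $\prob_1$ conditioned further on $V_y+\eps N_y=-huy$, where $N_y\sim\nm(0,\mathcal P_k/d)$ is independent noise.

\begin{lem}
\label{lem:well}
For each small $h$ there are $r\le\sqrt h/5$ and $\eta>0$ such that, for each small $\eps$, the function $F$ has a well of depth $\eta$ at $(0,x_y)$ with $\mathsf Q_y$-probability tending to one.
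\end{lem}

\begin{proof}
By symmetry take $y=e_{k+1}$. Constants in $O(\sqrt\eps)$ may depend on $h$. By \eqref{eq:cov1} and \eqref{eq:cov2}, the conditional mean of $F$ at $b=0$ is, up to a constant,
\begin{equation}
\label{eq:mean}
\begin{split}
\frac a2|x|^2-\frac{s(\zeta_0)}a&-\sum_{j=1}^{k-1}\frac{s(\zeta_j)-s(\zeta_{j-1})}{\sqrt{s_j}}\,x_{j+1}\\
&-\frac{\ell+O(\eps^2)}{\sqrt h}\{s(\zeta_k-\sqrt h\,x_{k+1})-s(\zeta_k)\}x_{k+1}.
\end{split}
\end{equation}
The $j$th summand equals $x_jx_{j+1}/\sqrt{s_j/\eps}$ times the average of $\nu$ between $\zeta_j$ and $\zeta_{j-1}$. By Cauchy--Schwarz, the third derivative of the mean is bounded on bounded sets, uniformly in $\eps$. The same argument applies for $b\ne0$, with $s$ and $\nu$ replaced by the corresponding derivatives of \eqref{eq:kernel}. The centered part obeys \eqref{eq:reg} by Anderson's inequality. By Taylor's theorem, it remains to show that at $(0,x_y)$ the gradient is $O(\sqrt\eps)$ and the Hessian is at least $cI$, with $c>0$ independent of $\eps$.

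\emph{The gradient.} For $v$ in the span of $e_1,\dots,e_{k+1}$, let $\varphi=v_j/\sqrt\eps$ on $(h_j,h_{j-1}]$, and put $L(z)=\sqrt h\,v_{k+1}+\int_h^z\varphi$ and $L_0=L(h_0)$. All integrals in this proof are over $[h,h_0]$. Then $|v|^2=L_*^2/h+\int\varphi^2$, and at $x=x_y+v$,
\[ \zeta_j=h_j+L(h_j)+|v|^2/2,\qquad\sqrt h\,x_{k+1}=h+L_*. \]
The sum in \eqref{eq:mean} is a Riemann sum for
\[ \int\{1+\varphi(z)\}^2\,\frac{\nu\{z+L(z)+|v|^2/2\}}{\sigma(z)}\,dz. \]
Their first and second derivatives at $v=0$ agree up to $O(\sqrt\eps)|v|$ and $O(\sqrt\eps)|v|^2$, with one exception: the term $2\int\sigma\varphi^2$ appears in the sum as $2\sum_{j<k}\sigma(h_j)v_jv_{j+1}$. Up to this error, the first derivative of \eqref{eq:mean} is
\[ 2aL_0-2\int(\sigma L)'-\ell(\bar\nu+\nu_*)L_*=0. \]
The mean is even in $b$, and the fluctuations in these $p+k+1$ coordinates are $O_p(d^{-1/2})$. The rest of the gradient is $\mathcal P_{k+1}(\xi_k+V_y/\sqrt h)$, whose norm is $O(\sqrt\eps)$ with high probability.

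\emph{The Hessian.} The coefficient of $|v|^2$ in the second derivative of \eqref{eq:mean} is, up to $O(\sqrt\eps)$,
\[ 2a-2\int\sigma'+\ell(1-\nu_*)=2\sigma_*+\ell(1-\nu_*)=u. \]
This is also the conditional mean of $a+t(x_y,0)$, since each $\zeta_j$ depends on $h'$ through $|x|^2+h'$. For $l,l'>k+1$, the operator $\partial_l\partial_{l'}-1\{l=l'\}2\partial_{h'}$ annihilates \eqref{eq:cov1} and \eqref{eq:cov2} at $(x_y,0)$. So the GOE block in these coordinates is unaffected by the conditioning. The rows that border it remain iid, centered and independent of it. Thus, up to an error $O(\sqrt\eps)+o_p(1)$, the Hessian has the form in Lemma~\ref{lem:border}. Here $Q$ is its mean on the first $p+k+1$ coordinates, and $S/d$ is the covariance of a bordering row. Since $G\le1$ and $u>2$, it suffices to prove $Q-S\succeq cI$.

By evenness in $b$, the matrices $Q$ and $S$ are block diagonal. The $b$ block of $Q-S$ is $A_1+(u-a-1)\Sigma+O(\sqrt\eps)$, which is positive definite. For the other block, \eqref{eq:mean} gives, up to $O(\sqrt\eps)|v|^2$,
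\[ v^\top Qv=u|v|^2+2\sigma'(h_0)L_0^2-2\sum_{j<k}\sigma(h_j)v_jv_{j+1}-\int\Bigl(8\sigma'\varphi L+\frac{\nu''}\sigma L^2\Bigr)-\ell\Bigl(\frac{2\nu_*}h+\nu_*'\Bigr)L_*^2. \]
For $l>k+1$, the variable $\partial_v\partial_lW(x_y,0)$ has unconditional variance $|v|^2/d$. Its covariance with the $l$th coordinate of $g_j$ is $-\nu(h_j)L(h_j)/d$. Subtracting the regressions on $\xi_1,\dots,\xi_{k-1}$ and on $V_y+\eps N_y$ gives, to the same accuracy,
\[ v^\top Sv=|v|^2-\int(\sigma\varphi+2\sigma'L)^2+\nu_*v_k^2-\frac{\nu_*^2}{h\bar\nu}L_*^2. \]
The term $\nu_*v_k^2$ appears because $\xi_k$ was not conditioned on. As $\nu_*\le\sigma_*$,
\[ 2\sum_{j<k}\sigma(h_j)v_jv_{j+1}+\nu_*v_k^2\le2\int\sigma\varphi^2+O(\eps)|v|^2. \]
Use this and $u>2$, and integrate by parts with $2\varphi L=(L^2)'$. The result is
\[ v^\top(Q-S)v\ge\mathcal B+2\int(1-\sigma)\Bigl(\sigma''-\frac{\sigma'^2}\sigma\Bigr)L^2+\mu L_*^2-O(\sqrt\eps)|v|^2, \]
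where
\begin{align*}
\mathcal B&=\int(1-\sigma)^2\varphi^2+2(1-a)|\sigma'(h_0)|L_0^2,\\
h\mu&=\bigl(1-2\ell\nu_*+\nu_*^2/\bar\nu\bigr)+h\nu_*'\bigl(2/\sigma_*-1-\ell\bigr).
\end{align*}
The integral involving $L^2$ is nonnegative, because $\sigma$ is log-convex. Up to $O(h^3)$,
\[ \nu_*=1-\tfrac32h+\tfrac{15}8h^2,\qquad\bar\nu=1-\tfrac34h+\tfrac58h^2,\qquad\ell=1+\tfrac38h-\tfrac{11}{64}h^2. \]
So the two terms of $h\mu$ are $\frac{45}{32}h^2$ and $-\frac{27}{16}h^2$ to leading order, and $\mu=-\frac9{32}h+O(h^2)$. On the other hand, $L_*=L_0-\int\varphi$ and $1-\sigma(z)\sim3z/4$ as $z\to0$. Cauchy--Schwarz gives, as $h\to0$,
\[ L_*^2\le\mathcal B\Bigl\{\int(1-\sigma)^{-2}+\frac1{2(1-a)|\sigma'(h_0)|}\Bigr\}=\frac{16+o(1)}{9h}\,\mathcal B. \]
Thus $\mathcal B+\mu L_*^2\ge\{\frac12-o(1)\}\mathcal B$. Since $\mathcal B\ge c(h)|v|^2$, the proof is complete.
\end{proof}

\paragraph{Step 4: Removing the planting.}
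Let $\mathcal L_y=d\mathsf Q_y/d\prob_1$. By Bayes's formula, $\E_1\mathcal L_y\mathcal L_{y'}$ is the joint density of the two noisy vectors at $(-huy,-huy')$, divided by the product of their marginal densities. Divide all covariances by $(h^2\bar\nu+\eps^2)/d$, and put
\[ \chi=\chi(\rho)=\frac{h\{s(h-h\rho)-s(h)\}}{h^2\bar\nu+\eps^2},\qquad e^K=\chi'(1)=\frac{h^2}{h^2\bar\nu+\eps^2}. \]
By \eqref{eq:cov3}, each coordinate orthogonal to $y$ and $y'$ contributes a factor $(1-\chi^2)^{-1/2}$. In the plane of $y$ and $y'$, use at each point the radial direction and the tangent pointing toward the other point. The normalized sums of corresponding components have covariance
\[ \begin{pmatrix}1+e^K+\rho(\chi+\rho\chi')&\sqrt{1-\rho^2}\,(\chi+\rho\chi')\\\sqrt{1-\rho^2}\,(\chi+\rho\chi')&1-\rho\chi+(1-\rho^2)\chi'\end{pmatrix}. \]
The differences are independent of the sums and are evaluated at zero. Define
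\[ e^\gamma=\frac{1-\chi^2+(1-\rho\chi)\chi'}{1-\rho\chi+(1-\rho^2)\chi'},\qquad e^{2\alpha}=\frac{1-\chi^2}{1-\rho^2}. \]
The conditional variance of the radial sum, given the tangential sum, is $e^K+e^\gamma$. Therefore
\begin{equation}
\label{eq:second}
\E_1\mathcal L_y\mathcal L_{y'}\le C_\eps(1-\chi^2)^{-(d-k-2)/2}\exp\{du^2\Omega(\gamma)/4\},
\end{equation}
where
\[ \Omega(\gamma)=\frac{4e^K}{1+e^K}-\frac{4e^K}{e^K+e^\gamma}=\int_0^\gamma\mathrm{sech}^2\Bigl(\frac{z-K}2\Bigr)dz. \]
The power series of $\chi$ has nonnegative coefficients, with $\chi(0)=0$ and $\chi(1)<1$. Hence $\alpha\ge0$, and $\alpha$ is bounded away from zero on $\rho\ge1/2$.

\begin{lem}
\label{lem:ineq}
For small $h$, $\eps\le h^2$ and $|\rho|<1$, we have $u^2\Omega(\gamma)/4\le(1-ch^2)\alpha$.
\end{lem}

\begin{proof}
By \eqref{eq:u}, it suffices to show that $\Omega(\gamma)\le(1-ch^2)\alpha$. We have $K=\frac34h+O(h^2)$ and $\log\chi'=(2\rho-1)K+O(h^2)$, with $\log\chi'\le K$. With $\theta=\operatorname{artanh}\rho-\operatorname{artanh}\chi$, direct algebra gives
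\begin{equation}
\label{eq:id}
e^{\gamma-\alpha}=1+\frac{(\cosh\theta-1)(\chi'-e^\alpha)}{e^\alpha\cosh\theta+\chi'}.
\end{equation}

If $\chi'\le e^\alpha$, then $\gamma\le\alpha$. At least half of the interval $[0,\alpha]$ is at distance $K/4$ or more from $K$. So $\Omega(\gamma)\le\Omega(\alpha)\le(1-cK^2)\alpha$.

If $\chi'>e^\alpha$, then $\alpha<K$ and $\rho\ge1/2-O(h)$. Also $\chi=\rho\{1+O(h)\}$, and convexity of $\log\cosh$ gives $0\le\theta\le\alpha/\chi$. By \eqref{eq:id} and $2\rho-1\le\rho^2$,
\[ \gamma-\alpha\le\{1+O(h)\}\frac{\alpha^2(\log\chi'-\alpha)}{4\rho^2}\le\frac{\alpha^2(K-\alpha)}4+O(\alpha h^3). \]
Since $\Omega'\le1$ and $\Omega(\alpha)=\alpha-\frac\alpha4(K^2-K\alpha+\alpha^2/3)+O(\alpha h^4)$,
\[ \Omega(\gamma)\le\alpha-\tfrac\alpha4\{(K-\alpha)^2+\alpha^2/3\}+O(\alpha h^3)\le\alpha\{1-K^2/16+O(h^3)\}.\qedhere \]
\end{proof}

For independent uniform $y$ and $y'$, the density of $\rho$ is at most $C\sqrt d\,(1-\rho^2)^{(d-k-3)/2}$. By Lemma~\ref{lem:ineq}, its product with \eqref{eq:second} is at most $C_\eps\sqrt d\,e^{-ch^2\alpha d/2}$ for large $d$. Let
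\[ \mathcal Z=\int\mathcal L_y\,1\{F\text{ has a well of depth $\eta$ at }(0,x_y)\}\,dy, \]
where $dy$ is the uniform probability measure. Then $\E_1\mathcal Z^2\le C_\eps\sqrt d$, and $\E_1\mathcal Z\to1$ by Lemma~\ref{lem:well}.

If $\rho\le1/2$, then $|x_y-x_{y'}|\ge\sqrt h\ge5r$. So on $\{D<\eta\}$ only pairs with $\rho>1/2$ contribute to $\mathcal Z^2$, and $\E_1[\mathcal Z^2\,1\{D<\eta\}]\to0$. Cauchy--Schwarz now gives $\prob_1(D\ge\eta)\ge c_\eps d^{-1/2}$. Following an idea of Frieze (1990), we combine this with the concentration bound \eqref{eq:conc} to get $\E_1D\ge\eta-o(1)$. By \eqref{eq:path}, this is \eqref{eq:goal}. \qed

\subsection{Proof of Proposition~\ref{prop:transfer}}
\label{A:transfer}

Up to sign, each $T$ is a minimum of maxima of linear functionals $\mathcal T$. These have the form $F(\vt)-F(\vt')$ or $\pm\partial_v^jF(\vt)$, with $1\le j\le3$, $|v|=1$ and $|\vt|,|\vt'|\le\log n$. With high probability, the first four derivatives of $f_n$ and $f$ on that ball are at most $n^C$. So the index sets may be replaced by nets of total size $\mathcal N\le n^{Cq}$, at a cost $o(1)$. On the ball $J=0$, and the prior contributes $o(1)$ to each functional.

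One observation contributes $-w(Y)Y\,k_{\mathcal T}(U/\delta,Z)/(nc_n)$, where $k_{\mathcal T}(u,Z)$ is $\mathcal T$ applied to $\vt\mapsto\Phi(u-Z^\top\vt)$. Substitute $U=\delta u$ and expand the densities at zero. We use
\begin{align*}
\int u\{\Phi(u)-\Phi(u-z)\}\,du&=z^2/2,\\
\int\{\Phi(u)-\Phi(u-z)\}^2\,du&=\E|z+\sqrt2N|-\E|\sqrt2N|,
\end{align*}
together with $c_n\asymp\delta^2$ and $n\delta^3\asymp q$. It follows that the means of $\mathcal Tf_n$ and $\mathcal Tf$ differ by $O(\delta\log^3n)$, and that the covariances differ by $O(\delta\log^2n/q)$.

The function $k_{\mathcal T}$ is bounded by $C(1+|Z|)^3$ and has Gaussian decay beyond $|u|=|Z|\log n$. So the expected cubed maximum norms of the $n$ centered contributions sum to at most
\[ \frac{Cn\,\delta q^5\log n}{(n\delta^2)^3}=O(q^{10/3}n^{-1/3}\log n). \]
For Gaussian vectors with the same covariances, this sum is $O(n^{-1/2}\log^{3/2}n)$.

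Replace the minimum and maximum by their log-sum-exp versions, accurate to $\eps/4$, and compose with a smooth step function of width $\eps/4$. The derivatives of order $j\le3$ of the resulting function have $\ell_1$ norm $O(\log^{j-1}\mathcal N)$. Apply Lindeberg's replacement argument, as in Chatterjee (2005), followed by Gaussian interpolation between the two means and covariances. The two expectations differ by at most
\[ C\delta\log^3n+Cq^{16/3}n^{-1/3}\log^3n, \]
which tends to zero for $d\le n^{1/20}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{A:thm}

We first record two global bounds. For $j=1,2$, consider the functions
\[ w(Y)Y(v^\top Z)^j\,\Phi^{(j)}\{(X-\beta^\top Z)/\delta\},\qquad\beta\in\RR^q,\quad|v|=1. \]
They form a VC-type class of index $O(q)$, with variances $O(\delta)$ and envelope $C|Z|^j$. By the standard maximal inequality for such classes (Chernozhukov et al.~2014, Corollary~5.1), their sample means deviate from their expectations by $O_p\{(\delta q\log n/n)^{1/2}\}$, uniformly. So the random parts of $\nabla f_n$ and $\nabla^2f_n$ are uniformly $O_p(\sqrt{\log n})$.

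Next, $(\beta-\beta^\star)^\top\nabla R(\beta)=\E\{\Delta\,g(\Delta\mid Z_1)\}$, where $\Delta=(\beta-\beta^\star)^\top Z$. This depends only on the first $p$ coordinates of $\beta-\beta^\star$ and the norm of the rest. It is nonnegative and, by compactness and $g'(0\mid z)>0$, it is at least $c|\beta-\beta^\star|^2$ for $|\beta|\le M+3$. Beyond that radius, $J$ supplies the same bound. Smoothing changes $\nabla R$ by $O(\delta^2)$ and leaves the expected Hessian bounded. Hence, with probability tending to one,
\begin{equation}
\label{eq:global}
\sup_\vt\|\nabla^2f_n\|\le B:=(\log n)^{3/4},\qquad\inf_{|\vt|\ge\log n}|\nabla f_n|\ge1.
\end{equation}
In the variable $\vt$, the posterior density is proportional to $e^{-\Theta f_n}$, where $\Theta=n\omega c_n\asymp n\omega\delta^2\ge cq\log n$.

\paragraph{Part (a).}
By Propositions~\ref{prop:gauss}(a) and~\ref{prop:transfer}, \eqref{eq:reg} and \eqref{eq:global}, there are $\varrho$ and $\eta>0$ such that, with probability tending to one, $\|\nabla^3f_n\|\le C$ on $|\vt|\le\varrho+1$ and
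\[ |\nabla f_n(\vt)|\le\eta\quad\Longrightarrow\quad|\vt|\le\varrho\ \text{ and }\ \nabla^2f_n(\vt)\succeq\eta I. \]
Every stationary point of the coercive function $f_n$ is then a nondegenerate local minimum. By the mountain pass theorem there is only one, say $\hat\vt$. The same argument applies without the prior, which proves the first claim.

Choose a constant $r_1$ such that $\nabla^2f_n\succeq\eta I/2$ on the ball $\mathcal O$ of radius $r_1$ about $\hat\vt$. If $|\nabla f_n(\vt)|\le\eta_1$ for a small constant $\eta_1$, then local strong convexity puts a stationary point within $C\eta_1/\eta$ of $\vt$. Thus we may take $|\nabla f_n|\ge\eta_1$ outside $\mathcal O$.

We now use the Lyapunov argument of Bakry et al.~(2008), with all integrals taken against the posterior. Integration by parts gives
\[ \int\phi^2(\Theta|\nabla f_n|^2-\Delta f_n)=2\int\phi\,\nabla f_n^\top\nabla\phi\le\frac\Theta2\int\phi^2|\nabla f_n|^2+\frac2\Theta\int|\nabla\phi|^2, \]
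and so
\[ \int_{\mathcal O^c}\phi^2\le\frac{CqB}\Theta\int\phi^2+\frac C{\Theta^2}\int|\nabla\phi|^2. \]
Center $\phi$ to have mean zero on $\mathcal O$. The Brascamp--Lieb inequality gives $\int_{\mathcal O}\phi^2\le(C/\Theta)\int|\nabla\phi|^2$. Since $qB/\Theta\to0$, the Poincar\'e constant is at most $C/\Theta$. On the $\beta$ scale, this is the second claim.

For the last claim we use a Gaussian localization step (cf.~Chen and Eldan 2022). Draw $\vt$ from the posterior and let $\tilde\vt\sim\nm(\vt,I/\lambda)$, with $\lambda=2\Theta B$. The conditional law of $\vt$ given $\tilde\vt$ has a potential with Hessian between $\lambda I/2$ and $3\lambda I/2$. The marginal law of $\tilde\vt$ is a convolution, so it has Poincar\'e constant at most $C/\Theta$. Also,
\[ |\nabla\E(\phi\mid\tilde\vt)|^2=\lambda^2|\Cov(\phi,\vt\mid\tilde\vt)|^2\le2\lambda\Var(\phi\mid\tilde\vt). \]
Hence $\Var(\phi)\le(C\lambda/\Theta)\,\E\Var(\phi\mid\tilde\vt)$.

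Theorem~1 of Andrieu et al.~(2024) concerns an $m$-strongly convex, $L$-smooth potential on $\RR^q$. It states that random-walk Metropolis with proposal variance $\tilde\tau^2$ has spectral gap at least $cm\tilde\tau^2e^{-2Lq\tilde\tau^2}$, with $c$ universal. Apply it to the conditional laws with $\tilde\tau=\tau/\delta$, noting that $\lambda q\tilde\tau^2=O(1)$. The Metropolis Dirichlet form depends on the target density $\pi$ through $\min\{\pi(\vt),\pi(\vt')\}$, which is concave in $\pi$. So the average of the conditional forms is at most the form for the posterior. This gives $\Gap(P_\tau)\ge c\,\Theta\tau^2/\delta^2\asymp n\omega\tau^2$.

\paragraph{Part (b).}
Propositions~\ref{prop:gauss}(b) and~\ref{prop:transfer} give two wells of some fixed depth $\eta$, at points $\vt_1,\vt_2$. The prior changes their depths by $o(1)$, so the first claim follows. The balls of radius $r$ about these points are disjoint. One of them, say $\mathcal O$ about $\vt_1$, therefore has posterior mass at most $1/2$.

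On bounded sets $|\nabla f_n|\le B$ with high probability, so $f_n\le f_n(\vt_1)+\eta/2$ within distance $\eta/(2B)$ of $\vt_1$. The posterior mass of the shell $r\le|\vt-\vt_1|\le2r$, divided by that of $\mathcal O$, is then at most
\[ (CB)^qe^{-\Theta\eta/2}\le e^{-c\Theta}. \]
A transition out of $\mathcal O$ either lands in this shell or has length greater than $r$. Taking $\phi=1_{\mathcal O}$ and using stationarity gives the bound on $\Gap(P)$. Finally, for the stated $\tau$, a proposal is longer than $r\delta$ with probability at most $e^{-c\delta^2/\tau^2}\le e^{-c\Theta}$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrieu, C., Lee, A., Power, S., and Wang, A.~Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. {\em Ann. Appl. Probab.} arXiv:2211.08959.

Asgari, K., Montanari, A., and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint.

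Auffinger, A. and Zeng, Q. (2023). Complexity of Gaussian random fields with isotropic increments. {\em Comm. Math. Phys.}

Aza\"is, J.-M. and Wschebor, M. (2009). {\em Level Sets and Extrema of Random Processes and Fields}. Wiley.

Bakry, D., Barthe, F., Cattiaux, P., and Guillin, A. (2008). A simple proof of the Poincar\'e inequality for a large class of probability measures. {\em Electron. Commun. Probab.}

Belloni, A. and Chernozhukov, V. (2009). On the computational complexity of MCMC-based estimators in large samples. {\em Ann. Statist.}

Chatterjee, S. (2005). A simple invariance theorem. Preprint.

Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. {\em Proc. FOCS}.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. {\em Ann. Statist.}

Feng, H., Ning, Y., and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. {\em Ann. Statist.}

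Frieze, A. (1990). On the independence number of random graphs. {\em Discrete Math.}

Fyodorov, Y.~V. (2004). Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. {\em Phys. Rev. Lett.}

Fyodorov, Y.~V. and Sommers, H.-J. (2007). Classical particle in a box with random potential. {\em Nuclear Phys. B}.

Gheissari, R. and Jagannath, A. (2019). On the spectral gap of spherical spin glass dynamics. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}

Hedayat, A.~S., Wang, J., and Xu, T. (2015). Minimum clinically important difference in medical studies. {\em Biometrics}.

Horowitz, J.~L. (1992). A smoothed maximum score estimator for the binary response model. {\em Econometrica}.

Huang, B. and Sellke, M. (2023). Strong topological trivialization of multi-species spherical spin glasses. Preprint.

Kent-Dobias, J. and Kurchan, J. (2023). How to count in hierarchical landscapes. {\em Phys. Rev. E}.

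Maillard, A., Bonnaire, T., and Biroli, G. (2026). Topological exploration of high-dimensional empirical risk landscapes. arXiv:2602.17779.

Manski, C.~F. (1985). Semiparametric analysis of discrete response. {\em J. Econometrics}.

Montanari, A. (2019). Optimization of the Sherrington--Kirkpatrick Hamiltonian. {\em Proc. FOCS}.

Mukherjee, D., Banerjee, M., and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. {\em Ann. Statist.}

Sellke, M. (2025). Exponentially slow mixing of the low temperature SK model. Preprint.

Subag, E. (2017). The complexity of spherical $p$-spin models: a second moment approach. {\em Ann. Probab.}

Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. {\em Comm. Pure Appl. Math.}

Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. {\em Biometrika}.

Tang, R. and Yang, Y. (2024). On the computational complexity of Metropolis-adjusted Langevin algorithms for Bayesian posterior sampling. {\em J. Mach. Learn. Res.} arXiv:2206.06491.

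Wu, P.-S. and Martin, R. (2022). Generalized Bayes inference on a linear personalized minimum clinically important difference. arXiv:2208.12565.

Xu, H. and Zeng, Q. (2022). Hessian spectrum at the global minimum and topology trivialization of locally isotropic Gaussian random fields. Preprint.

Zhou, Z., Zhao, J., and Bisson, L.~J. (2020). Estimation of data adaptive minimal clinically important difference with a nonconvex optimization procedure. {\em Stat. Methods Med. Res.}
\par}

\end{document}
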